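# DUALIZING EULER-LAGRANGE SUBGRADIENTS WITHOUT CONVEX HULLS UNDER LIPSCHITZ OR HÖLDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Lagrangian that is convex in the velocity and epi-continuous in the state, Rockafellar proved under a Lipschitz condition that the subgradient sets in the Euler-Lagrange and Hamiltonian inclusions have the same convex hull, up to sign. We show that an identity holds before any hull is taken: the limiting subgradients of the Lagrangian correspond exactly to those of the negative of the Moreau-regularized Hamiltonian. It suffices that the proximal mapping be locally Hölder continuous of order 1/2 in the state, which the Lipschitz condition implies. If the Lagrangian is also uniformly strongly convex in the velocity, the regularization can be omitted. For every exponent below 1/2, both conclusions fail for some strongly convex Lagrangian with two degrees of freedom.

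**Key words.** Euler-Lagrange inclusion, Hamiltonian inclusion, limiting subgradients, Moreau regularization, nonsmooth analysis.

**AMS subject classifications.** 49J52, 49J53, 49K21

## 1. Introduction.

For smooth, regular Lagrangians, the equivalence of the Euler-Lagrange and Hamiltonian equations rests on the identity $\nabla_xL=-\nabla_xH$. The identity has an exact subgradient form when $L$ is convex in state and velocity jointly [1]. Without joint convexity, the inclusions of Clarke [2] are in general not equivalent, although they are for certain structured Lagrangians [3]. Rockafellar [4] recovered equivalence for inclusions convexified only in the component containing $\dot p$, as in the necessary conditions of Loewen and Rockafellar [5]. Our subject is what this last convex hull conceals.

Time plays no role in the question, so we suppress it. Throughout, $O\subset\mathbb R^m$ is open, each function $L(x,\cdot)$, $x\in O$, is proper, lower semicontinuous and convex on $\mathbb R^n$, and its epigraph depends continuously on $x$ in the Painlevé-Kuratowski sense. This is the *epi-continuity assumption* of [4]. Put
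$$H(x,p)=\sup_v\{\langle p,v\rangle-L(x,v)\},\qquad M=\{(x,v,p)\mid p\in\partial_vL(x,v)\}.$$
The symbol $\partial$ denotes the set of limiting subgradients: limits of proximal subgradients at points that converge together with their function values. For $(x,v,p)\in M$ let
$$S_L(x,v,p)=\{w\mid (w,p)\in\partial L(x,v)\},\qquad S_H(x,v,p)=\{w\mid (w,v)\in\partial H(x,p)\}.$$
The Moreau regularization of $L$ is
$$R_L(x,u)=\min_v\{L(x,v)+\tfrac12|v-u|^2\},$$
and $P_L(x,u)$ denotes the minimizer. Define $R_H$ and $P_H$ in the same way from $H$.

Let $(\bar x,\bar v,\bar p)\in M$ and $\bar u=\bar v+\bar p$. It is proved in [4] that
$$\operatorname{con}S_L(\bar x,\bar v,\bar p)=-\operatorname{con}S_H(\bar x,\bar v,\bar p)\tag{1.1}$$
when $R_L$ is Lipschitz continuous around $(\bar x,\bar u)$. By [4, Prop. 2.6], either of the following conditions on horizon subgradients guarantees that property:
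$$(w,0)\in\partial^\infty L(\bar x,\bar v)\Rightarrow w=0,\qquad (w,0)\in\partial^\infty H(\bar x,\bar p)\Rightarrow w=0.\tag{1.2}$$
Ioffe [6] and Bessis, Ledyaev and Vinter [7] pursued the passage from the Euler-Lagrange inclusion to the Hamiltonian one under weaker hypotheses. A convex hull remains in their conclusions.

The hulls cannot simply be erased from (1.1). As observed in [4], for $L(x,v)=c(x)+l(v)$ one is comparing $\partial c$ with $-\partial(-c)$. That discrepancy, however, comes only from the change of sign. There is a second possible source of loss. The functions $-H$ and $R_L$ arise from $L$ by minimization in $v$, and for this operation the calculus provides only an inclusion, such as
$$\partial R_L(\bar x,\bar u)\subset S_L(\bar x,\bar v,\bar p)\times\{\bar p\}\tag{1.3}$$
[4, Prop. 2.5]. Does the minimization actually destroy any subgradients?

For proximal and Fréchet subgradients it does. The function $L(x,v)=|x|^{1/2}v+\frac14|x|$ satisfies $L\ge-v^2$, so zero is a proximal subgradient at the origin, yet $R_L(x,0)=-\frac14|x|$. Reverse inclusions for Fréchet subgradients of value functions are accordingly obtained under calmness-type assumptions on the minimizers or the feasible sets; see [8], [9]. Lipschitz continuity of $R_L$ gives only Hölder continuity of the minimizers. Our main result says that every lost subgradient is nevertheless recovered, in the limit, from nearby points.

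**Theorem 1.1.** *Under the epi-continuity assumption, let $(\bar x,\bar v,\bar p)\in M$ and $\bar u=\bar v+\bar p$. Suppose that for some $K>0$*
$$|P_L(x',u)-P_L(x,u)|\le K|x'-x|^{1/2}\quad\text{for }x,x'\text{ near }\bar x\text{ and }u\text{ near }\bar u.\tag{1.4}$$
*This holds if $R_L$ is Lipschitz continuous around $(\bar x,\bar u)$, and hence under either condition in (1.2). Then, with $S_L$ and $S_H$ evaluated at $(\bar x,\bar v,\bar p)$,*
$$\partial R_L(\bar x,\bar u)=S_L\times\{\bar p\},\qquad \partial(-R_L)(\bar x,\bar u)=S_H\times\{-\bar p\},\tag{1.5}$$
*and*
$$(w,\bar p)\in\partial L(\bar x,\bar v)\iff(w,-\bar v)\in\partial(-R_H)(\bar x,\bar u).\tag{1.6}$$
*If in addition there is $\mu>0$ such that $L(x,\cdot)-\frac\mu2|\cdot|^2$ is convex for all $x$ near $\bar x$, then*
$$(w,\bar p)\in\partial L(\bar x,\bar v)\iff(w,-\bar v)\in\partial(-H)(\bar x,\bar p).\tag{1.7}$$

Thus $S_L$ and $S_H$ come from a single function and its negative. In the Lipschitz case, (1.1) follows from (1.5) and Clarke's rule $\operatorname{con}\partial(-f)=-\operatorname{con}\partial f$. The change of sign is therefore the only reason for the hulls in (1.1).

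Applied at almost every time along a pair of arcs, under the hypotheses of [4, Thm. 1.1], the theorem gives the equivalence
$$(\dot p,p)\in\partial L(x,\dot x)\iff(\dot p,-\dot x)\in\partial(-R_H)(x,\dot x+p).$$
In the strongly convex case the right side can be replaced by $(\dot p,-\dot x)\in\partial(-H)(x,p)$. We make no claim here about when these unconvexified inclusions are necessary for optimality.

Some additional hypothesis is needed for (1.7). If $L(x,v)=xv$ for $|v|\le1$ and $L=\infty$ otherwise, then $H(x,p)=|p-x|$. Zero belongs to $\partial L(0,0)$ but not to $\partial(-H)(0,0)$. The exponent in (1.4) is also forced, although this is harder to see.

**Theorem 1.2.** *For every $\alpha\in(0,\frac12)$ there are $\alpha$-Hölder functions $a$ and $b$ on the open unit disc $O\subset\mathbb R^2$ such that the Lagrangian*
$$L(x,v)=\tfrac12|v|^2+a(x)v_1+b(x),\qquad v\in\mathbb R^2,$$
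*satisfies (1.4) with exponent $\alpha$ in place of $\frac12$ and has $(0,0)\in\partial L(0,0)$, whereas $(0,0)\notin\partial R_L(0,0)$ and $(0,0)\notin\partial(-H)(0,0)$.*

To prove Theorem 1.1, we regularize $L$ with a separate parameter for each velocity coordinate. A proximal subgradient survives when all the parameters are small. We then increase them one at a time, moving the base point slightly at each step. The error in the subgradient turns out to be an arbitrarily small multiple of the step, so the errors do not accumulate. Section 2 sets up the regularizations, Section 3 carries out this argument, and Section 4 proves Theorem 1.2.

## 2. Regularization with a matrix parameter.

We use the following consequences of epi-continuity from [4, Props. 2.2–2.4]. If $(w,p)\in\partial L(x,v)$, then $(x,v,p)\in M$. The function $(x,v,p)\mapsto L(x,v)$ is finite and continuous on $M$, and $S_L$ has closed graph. The map $(x,v,p)\mapsto(x,v+p)$ is a homeomorphism of $M$ onto $O\times\mathbb R^n$, with inverse $(x,u)\mapsto(x,P_L(x,u),P_H(x,u))$. The assumption itself is symmetric in $L$ and $H$ [4, Prop. 2.1].

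By Moreau's theory [10], $P_L$ and $P_H$ are nonexpansive in $u$, and
$$R_L+R_H=\tfrac12|u|^2,\qquad P_L+P_H=u,\qquad\nabla_uR_H=P_L,\qquad\nabla_uR_L=P_H.\tag{2.1}$$

The first proposition is a standard interpolation estimate. See [11] for the role of the exponent $\frac12$ in the stability of minimizers.

**Proposition 2.1.** *If $R_L$ is Lipschitz continuous around $(\bar x,\bar u)$, then (1.4) holds.*

*Proof.* Let $\kappa$ be a Lipschitz constant and put $\varphi=R_L(x',\cdot)-R_L(x,\cdot)$. Then $|\varphi|\le\kappa|x'-x|$ near $\bar u$, and $\nabla\varphi$ is Lipschitz continuous with constant 2. A step of small length $h$ from $u$ in the direction of $\nabla\varphi(u)$ gives
$$h|\nabla\varphi(u)|\le2\kappa|x'-x|+h^2.$$
Take $h=|x'-x|^{1/2}$ and use (2.1). □

Lipschitz continuity is meant here jointly in $(x,u)$, which is what the proof of [4, Prop. 2.6] derives from (1.2). Lipschitz continuity of $R_L(\cdot,\bar u)$ alone, listed there as equivalent, is weaker. For an example take $\bar u=0$ and $L=c(x)v^2$, with $c$ positive, continuous and nowhere differentiable.

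For a diagonal matrix $\Lambda$ with positive diagonal entries, define
$$R_\Lambda(x,u)=\min_v\{L(x,v)+\tfrac12\langle v-u,\Lambda^{-1}(v-u)\rangle\}.$$
Apply the preceding facts to $(x,y)\mapsto L(x,\Lambda^{1/2}y)$. They show that $R_\Lambda$ is continuous and that $(x,v,p)\mapsto(x,v+\Lambda p)$ is a homeomorphism of $M$ onto $O\times\mathbb R^n$. For $(x,v,p)\in M$, the minimum defining $R_\Lambda(x,v+\Lambda p)$ is attained at $v$, and
$$R_\Lambda(x,v+\Lambda p)=L(x,v)+\tfrac12\langle p,\Lambda p\rangle,\qquad\nabla_uR_\Lambda(x,v+\Lambda p)=p.\tag{2.2}$$
If $\Lambda\ge\lambda I$, then $R_\Lambda(x,\cdot)$ is convex and its gradient is Lipschitz continuous with constant $1/\lambda$.

For $d\ge0$, call a point $(x,v,p)\in M$ *$(\Lambda,d)$-stationary* if $x$ is a local minimizer of
$$x'\mapsto R_\Lambda(x',v+\Lambda p)+d|x'-x|.$$
By (2.2), this means that for all $x'$ near $x$ and all $v'\in\mathbb R^n$,
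$$L(x',v')\ge L(x,v)+\langle p,v'-v\rangle-\tfrac12\langle v'-v,\Lambda^{-1}(v'-v)\rangle-d|x'-x|.\tag{2.3}$$
The property becomes stronger as $\Lambda$ increases.

The next statement is a form of [4, Lemma 3.1].

**Proposition 2.2.** *If $(0,p)$ is a proximal subgradient of $L$ at $(x,v)$, there is $\lambda>0$ such that $(x,v,p)$ is $(\lambda I,d)$-stationary for every $d>0$.*

*Proof.* For a suitable $\lambda$ and any $d>0$, the proximal inequality gives (2.3) with $\Lambda=\lambda I$ for $(x',v')$ near $(x,v)$. The minimizer defining $R_{\lambda I}(x',v+\lambda p)$ tends to $v$ as $x'\to x$. Substitute it for $v'$. □

## 3. Propagation of stationarity.

The main step concerns functions of one velocity variable. In it, $\eta$ may be arbitrarily small, and the lower bound on the step $\delta$ depends neither on the function nor on the size of the neighborhood.

**Lemma 3.1.** *For any $A,\lambda,\eta>0$ there is $\delta_0\in(0,1]$ with the following property. Let $d\ge0$, and let $f$ be continuous near the origin of $\mathbb R^m\times\mathbb R$. Suppose that, for small $|y|$ and small $t\ge0$,*

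(a) *$f(y,t)-t^2/2\lambda$ is concave in $t$;*

(b) $f(y,t)\ge-d|y|-A|y|^{1/2}t$;

(c) $f(0,t)\le t^2/2\lambda$.

*Then every neighborhood of the origin contains a point $(y_1,t_1)$ such that, for some $\delta\in[\delta_0,1]$ and $\pi\in\mathbb R$,*
$$f(y,t)\ge f(y_1,t_1)+\pi(t-t_1)-\frac{(t-t_1)^2}{2\delta}-(d+\eta\delta)|y-y_1|\tag{3.1}$$
*for all $(y,t)$ near $(y_1,t_1)$.*

*Proof.* Replacing $f$ by $\varepsilon^{-2}f(\varepsilon^2y,\varepsilon t)$ preserves (a)–(c) and the form of (3.1), with the same $d$ and $\delta$. We may therefore assume that (a)–(c) hold for $|y|\le1$ and $0\le t\le1$, and it suffices to find $(y_1,t_1)$ in the interior of this set.

Put $g(y,t)=t^2/2\lambda-f(y,t)-d|y|$. This function is convex in $t$ and has $g(y,0)\le0$, so $g(y,t)/t$ is nondecreasing in $t$. Consequently
$$q(r,t)=\max_{|y|\le r}\frac{g(y,t)}t\qquad(0\le r\le1,\ 0<t\le1)$$
is nondecreasing in both arguments. By (b) and (c),
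$$0\le q\le C:=A+1/(2\lambda).$$

Fix an integer $N>24C^2/\eta$, and let $T=\min\{1,\eta/(4C)\}$. Consider the points $r_j=j/N$ and $s_j=3^{j-N}T$ for $j=0,\dots,N$. For some $j<N$ we must have
$$q(r_{j+1},s_{j+1})\le q(r_j,s_j)+C/N.$$
Write $s=s_j$ and $\bar q=q(r_j,s)$, and choose $\delta=4Cs/\eta$. Then
$$\delta_0:=4C\,3^{-N}T/\eta\le\delta\le1.$$

On the cylinder $D=\{|y|\le r_{j+1}\}\times[s,3s]$, define
$$\Psi(y,t)=\bar qt-g(y,t)+\frac{(t-2s)^2}{2\delta}+\eta\delta\max\{0,|y|-r_j\}.$$
The choice of $j$ gives $\bar qt-g\ge-3Cs/N$ throughout $D$. On the faces $t=s$ and $t=3s$, the quadratic term equals $\eta s/(8C)$, which exceeds $3Cs/N$. On the face $|y|=r_{j+1}$, the last term equals $4Cs/N$. Hence $\Psi>0$ on the boundary of $D$.

On the other hand, $q(r_j,2s)\ge\bar q$, so $\Psi(y,2s)\le0$ for some $y$ with $|y|\le r_j$. Therefore $\Psi$ attains its minimum at an interior point $(y_1,t_1)$ of $D$.

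Finally, $\Psi=f(y,t)+\omega(y)+\chi(t)$, where $\omega$ is Lipschitz continuous with constant $d+\eta\delta$ and $\chi$ is a quadratic with $\chi''=1/\delta-1/\lambda$. Minimality gives (3.1) with $\pi=-\chi'(t_1)$. □

For the next two results we assume that $H$ is finite and differentiable in $p$ on a product $X\times U$ of open sets, with $X\subset O$, and that $V=\nabla_pH$ satisfies
$$|V(x',p)-V(x,p)|\le K|x'-x|^{1/2}\qquad(x,x'\in X,\ p\in U).\tag{3.2}$$
The set
$$W=\{(x,V(x,p),p)\mid x\in X,\ p\in U\}$$
is relatively open in $M$. The mapping $V$ is continuous in $p$ by convexity, and hence jointly continuous by (3.2). It follows that $H(x,p)=\langle p,V(x,p)\rangle-L(x,V(x,p))$ is continuous on $X\times U$.

Let $e_i$ denote the $i$th unit vector, and put $E_i=e_ie_i^{\mathsf T}$.

**Lemma 3.2.** *Assume (3.2), and let $\lambda,\eta>0$. There is $\delta_0>0$, depending only on $K,\lambda,\eta$, such that the following holds. If $\Lambda\ge\lambda I$, if $z\in W$ is $(\Lambda,d)$-stationary, and if $1\le i\le n$, then every neighborhood of $z$ contains a point of $W$ that is $(\Lambda+\delta E_i,\ d+\eta\delta)$-stationary for some $\delta\in[\delta_0,1]$.*

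*Proof.* Write $z=(x,v,p)$ and $u=v+\Lambda p$. For $x'\in X$, (2.2) gives $\nabla_uR_\Lambda(x',V(x',p)+\Lambda p)=p$. Hence
$$|\nabla_uR_\Lambda(x',u)-p|\le(K/\lambda)|x'-x|^{1/2}.\tag{3.3}$$
Consider
$$f(y,t)=R_\Lambda(x+y,u+te_i)-R_\Lambda(x,u)-tp_i.$$
Conditions (a) and (c) of Lemma 3.1 follow from the Lipschitz bound on $\nabla_uR_\Lambda$ and from $f(0,0)=f_t(0,0)=0$. Convexity gives $f(y,t)\ge f(y,0)+tf_t(y,0)$. Stationarity and (3.3) then give (b) with $A=K/\lambda$.

Take $(y_1,t_1)$ and $\delta$ from Lemma 3.1, and set
$$x_1=x+y_1,\qquad u_1=u+t_1e_i,\qquad d'=d+\eta\delta.$$
Let $z_1=(x_1,v_1,p_1)\in M$ be the point with $v_1+\Lambda p_1=u_1$. It can be made as close to $z$ as we wish, and in particular to lie in $W$.

Let $\zeta$ be the $i$th component of $p_1$. For $(x',h)$ near $(x_1,0)$, inequality (3.1) reads
$$R_\Lambda(x',u_1+he_i)\ge R_\Lambda(x_1,u_1)+\zeta h-\frac{h^2}{2\delta}-d'|x'-x_1|.\tag{3.4}$$
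Here the coefficient of $h$ has been identified by setting $x'=x_1$ and using (2.2).

Put $\Lambda'=\Lambda+\delta E_i$ and $u_1'=v_1+\Lambda'p_1$. For $x'$ near $x_1$, let $(x',v',p')\in M$ satisfy $v'+\Lambda'p'=u_1'$. Then
$$v'+\Lambda p'=u_1+he_i,\qquad h=\delta(\zeta-p_i'),$$
and $h\to0$ as $x'\to x_1$. By (2.2) and (3.4),
$$\begin{aligned}R_{\Lambda'}(x',u_1')&=R_\Lambda(x',u_1+he_i)+\tfrac\delta2(\zeta-h/\delta)^2\\&\ge R_\Lambda(x_1,u_1)+\tfrac\delta2\zeta^2-d'|x'-x_1|\\&=R_{\Lambda'}(x_1,u_1')-d'|x'-x_1|.\end{aligned}$$
Thus $z_1$ is $(\Lambda',d')$-stationary. □

**Theorem 3.3.** *Under the epi-continuity assumption and (3.2), every $(x,v,p)\in W$ satisfies*
$$\partial(-H)(x,p)=S_L(x,v,p)\times\{-v\}.$$

*Proof.* Suppose first that $(w,\xi)$ is a proximal subgradient of $-H$ at $(x,p)$. Then $\xi=-V(x,p)=-v$. For some $r\ge0$, all $x'$ near $x$ and all $v'$, we have
$$L(x',v')\ge\langle p,v'\rangle-H(x',p)\ge L(x,v)+\langle p,v'-v\rangle+\langle w,x'-x\rangle-r|x'-x|^2.$$
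So $w\in S_L(x,v,p)$. The inclusion "$\subset$" follows by taking limits, since $V$ is continuous and $S_L$ has closed graph.

For the opposite inclusion, recall that $W$ is relatively open in $M$. Also, $\partial(-H)$ has closed graph over $X\times U$, because $H$ is continuous there. It is therefore enough to treat a proximal subgradient $(w,p)$ of $L$ at $(x,v)$ with $z=(x,v,p)\in W$. Subtracting $\langle w,\cdot\rangle$ from $L$ and $-H$ changes neither $M$ nor $V$, so we may assume $w=0$.

Take $\lambda$ from Proposition 2.2. Fix $\tau>\lambda$, and choose $\eta>0$ so that
$$\eta\,(1+n(\tau+1))\le1/\tau.$$
The point $z$ is $(\lambda I,\eta)$-stationary. Apply Lemma 3.2 repeatedly, each time with an index whose diagonal entry is still below $\tau$. The same $\delta_0$ serves at every step, and the increments $\delta$ add up to at most $n(\tau+1)$. The process therefore ends after at most $n(\tau+1)/\delta_0$ steps.

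Each step can move the point arbitrarily little. We thus obtain a point $z^\tau=(x^\tau,v^\tau,p^\tau)\in W$ that lies within $1/\tau$ of $z$ and is $(\tau I,1/\tau)$-stationary.

In (2.3) for this point, substitute $v'=V(x',p^\tau)$. By (3.2),
$$-H(x',p^\tau)\ge-H(x^\tau,p^\tau)-d_\tau|x'-x^\tau|,\qquad d_\tau=(1+K^2/2)/\tau,$$
for $x'$ near $x^\tau$. Since $\nabla_pH$ is continuous, it follows that $(x^\tau,p^\tau)$ is a local minimizer of
$$(x',p')\mapsto-H(x',p')+\langle v^\tau,p'\rangle+d_\tau|x'-x^\tau|+d_\tau|p'-p^\tau|.$$
Fermat's rule and the sum rule with a Lipschitz summand [12, 10.1 and 10.10] provide an element of $\partial(-H)(x^\tau,p^\tau)$ within $2d_\tau$ of $(0,-v^\tau)$. Letting $\tau\to\infty$ gives $(0,-v)\in\partial(-H)(x,p)$. □

*Proof of Theorem 1.1.* The sufficient conditions for (1.4) come from Proposition 2.1 and [4, Prop. 2.6].

The Lagrangian $\widetilde L=L+\frac12|v|^2$ is epi-continuous. Its Hamiltonian is $R_H$, whose gradient in $u$ is $P_L$. Thus (1.4) is exactly (3.2) for $\widetilde L$. Moreover, $(w,\bar u)\in\partial\widetilde L(\bar x,\bar v)$ if and only if $(w,\bar p)\in\partial L(\bar x,\bar v)$. Theorem 3.3 therefore yields
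$$\partial(-R_H)(\bar x,\bar u)=S_L\times\{-\bar v\}.$$
This proves (1.6). Adding $\frac12|u|^2$ and using (2.1) gives the first formula in (1.5). Since $P_H=u-P_L$, condition (1.4) is symmetric in $L$ and $H$. Exchanging them in the last display gives the second formula in (1.5).

Under the strong convexity hypothesis, $V(x,\cdot)=\nabla_pH(x,\cdot)$ exists everywhere and is Lipschitz continuous with constant $1/\mu$, for $x$ near $\bar x$. We also have
$$V(x,P_H(x,u))=P_L(x,u).$$
Taking $u=\bar u$ shows that $V(x,p)\to\bar v$ as $(x,p)\to(\bar x,\bar p)$. For $(x,p)$ near $(\bar x,\bar p)$, the point $u=V(x,p)+p$ is therefore near $\bar u$, and $p=P_H(x,u)$. Hence, for $x'$ near $\bar x$,
$$\begin{aligned}|V(x',p)-V(x,p)|&\le\mu^{-1}|P_H(x,u)-P_H(x',u)|+|P_L(x',u)-P_L(x,u)|\\&\le(1+\mu^{-1})K|x'-x|^{1/2}.\end{aligned}$$
So Theorem 3.3 applies to $L$ itself and gives (1.7). □

For differential inclusions, the theorem gives an exact formula for subgradients of the distance to the velocity set at points outside that set. Upper estimates of this kind are familiar; see [13] and (1.3).

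**Corollary 3.4.** *Let $F:O\rightrightarrows\mathbb R^n$ have nonempty closed convex values and be locally Lipschitz continuous in the Hausdorff distance. Put $\Delta(x,u)=\operatorname{dist}(u,F(x))$. Suppose that $\bar u\notin F(\bar x)$, let $\bar v$ be its projection on $F(\bar x)$, and let $e=(\bar u-\bar v)/|\bar u-\bar v|$. Then, in terms of the limiting normal cone,*
$$\partial\Delta(\bar x,\bar u)=\{(w,e)\mid(w,e)\in N_{\operatorname{gph}F}(\bar x,\bar v)\}.$$
*In particular, $\partial\Delta(\bar x,\bar v+te)$ is the same for all $t>0$.*

*Proof.* Let $L$ be the indicator of $\operatorname{gph}F$. Then $R_L=\frac12\Delta^2$ is locally Lipschitz continuous, and $\partial R_L=\Delta\,\partial\Delta$ wherever $\Delta>0$. Apply (1.5) and divide by $\Delta(\bar x,\bar u)$. □

## 4. Sharpness of the exponent.

Theorem 1.2 will follow from the next proposition. The construction uses a branching set modeled on the diamond graphs of metric geometry (compare [14]), with a Cantor function on each branch.

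**Proposition 4.1.** *For each $\alpha\in(0,\frac12)$ there are $\alpha$-Hölder functions $a$ and $\rho\ge0$ on $\mathbb R^2$, both vanishing at the origin, with the following property. If $|x|<1$, $3\le\theta\le7$ and $|y|\le1$, then every proximal subgradient of*
$$\phi=\rho-\theta a^2+ya$$
*at $x$ has norm at least $3/5$.*

*Proof.* For an integer $N\ge2$, put
$$Q=2N^2,\qquad\beta=\frac{\log N}{\log Q},\qquad\gamma=\frac{\log4}{\log Q}.$$
Choose $N$ so large that $\beta/(1+\gamma)\ge\alpha$.

*Step 1: construction.* Fix a sequence $s=(s_0,s_1,\dots)$ of zeros and ones. We define *cells* $I$ of level $k$, of length $Q^{-k}$, each with a *value interval* $J(I)$ of length $N^{-k}$. The cells of level 0 are $[-1,0]$ and $[0,1]$, with $J(I)=I$.

The *core* of a cell $I$ of level $k$ is its closed subinterval of length $Q^{-k}/(2N)$, placed at the left end if $s_k=0$ and at the right end if $s_k=1$. The closure of the remainder is the *gap* of $I$. The endpoint of $I$ lying in the gap is the gap's *outer end*. Divide the core into $N$ equal cells of level $k+1$, and assign to them, in order, the $N$ equal parts of $J(I)$.

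Let $a_s$ be the continuous nondecreasing function on $[-1,1]$ that maps every cell onto its value interval. It is constant on each gap.

Next define continuous functions $\sigma_{s,k}$ and $\rho_{s,k}$ that vanish off the cells of level $k$. On such a cell $I$, put
$$\sigma_{s,k}(t)=s_k4^{-k}\operatorname{dist}(t,\partial I).$$
Let $c_I$ be the value of $a_s$ at the endpoint of $I$ that lies in the core. On the core, put
$$\rho_{s,k}(t)=2^{-k}(a_s(t)-c_I)^2.$$
This equals $Q^{-k}$ where the core meets the gap. Continue it affinely across the gap to the value 0 at the outer end. Its slope on the gap has absolute value between 1 and 2.

Set
$$\sigma_s=\sum_k\sigma_{s,k},\qquad\rho_s=\sum_k\rho_{s,k},\qquad\Gamma=\{(t,\sigma_s(t))\mid |t|\le1,\ s\in\{0,1\}^{\mathbb N}\}.$$
The set $\Gamma$ is compact, since $\sigma_s(t)$ is jointly continuous in $(s,t)$. Each $\sigma_s$ has Lipschitz constant $4/3$. Two points on the same graph are therefore at distance at most $\frac53|t-t'|$.

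*Step 2: Hölder continuity on $\Gamma$.* An interval of length at most $Q^{-k}$ meets the interiors of at most two cells of level $k$, so $a_s$ varies on it by at most $2N^{-k}$. Summing the variations on cores and on gaps also gives
$$|\rho_s(t)-\rho_s(t')|\le4|a_s(t)-a_s(t')|+2|t-t'|.$$
Thus $G_s=(a_s,\rho_s)$ is $\beta$-Hölder, with a constant $C$ independent of $s$.

Suppose that $s$ and $s'$ first differ at the index $k$. Their cells of levels up to $k$ coincide. Outside the interiors of the cells of level $k$, we have $G_s=G_{s'}$ and $\sigma_s=\sigma_{s'}$.

If $t$ lies in such a cell, at distance $\ell\le Q^{-k}$ from its nearer endpoint, then $|G_s(t)-G_{s'}(t)|\le2C\ell^\beta$. At the same time,
$$|\sigma_s(t)-\sigma_{s'}(t)|\ge4^{-k}\ell-\sum_{j>k}4^{-j}\ell\ge\tfrac23\ell^{1+\gamma}.$$
So $|G_s(t)-G_{s'}(t)|$ is bounded by a constant times $|\sigma_s(t)-\sigma_{s'}(t)|^{\beta/(1+\gamma)}$. Combined with the estimates along a single graph, this shows that
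$$(a,\rho)(t,\sigma_s(t)):=G_s(t)$$
is well defined and $\alpha$-Hölder on $\Gamma$. Both functions vanish at the origin.

*Step 3: descent on $\Gamma$.* Let $x=(t,\sigma_s(t))$ with $|t|<1$, and let $\theta\ge3$. We find parameters $t'\ne t$ arbitrarily close to $t$, on graphs through $x$, at which $\phi$ is lower than $\phi(x)$ by at least $|t'-t|$. This gives descent at rate at least $3/5$ in the plane.

For a cell $I_k$ of level $k$ with ancestors $I_0\supset\dots\supset I_k$, define
$$\psi_{I_k}(\xi)=\sum_{j\le k}2^{-j}(\xi-c_{I_j})^2-\theta\xi^2+y\xi.$$
This quadratic has leading coefficient at most $-1$. Over the core of $I_k$ we have $\phi\ge\psi_{I_k}(a)$, with equality at the endpoints of the cells of level $k+1$. There are three cases.

(i) *The point $t$ lies in a gap and is not its outer end.* Move toward the outer end. The function $a$ stays constant, and so do all terms of $\rho$ except the one belonging to that gap. That term decreases with slope at least 1.

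(ii) *The point $t$ is an endpoint of a cell, and (i) does not hold.* Let $k$ be the least level of such a cell. Then $t$ is the common endpoint of two cells of level $k$, which have the same parent if $k\ge1$. Changing the entries $s_j$ with $j\ge k$ does not affect $x$.

If we make all these entries 0, then $[t,t+Q^{-j}]$ is a cell for every $j\ge k$. If we make them all 1, the same is true of $[t-Q^{-j},t]$. For $j>k$, the parents of these two cells have the same polynomial $\psi$, because all their constants $c_I$ of levels $k,\dots,j-1$ equal $a(x)$.

The values of $\phi$ at the two far endpoints are $\psi(a(x)\pm N^{-j})$, while $\phi(x)=\psi(a(x))$. One of the two is therefore at most
$$\phi(x)-N^{-2j}\le\phi(x)-Q^{-j}.$$

(iii) *The point $t$ is interior to a cell $I_k$ of every level $k$.* Put $\xi_k=N^k\operatorname{dist}(a(x),\partial J(I_k))$.

Suppose first that every $\xi_k$ is positive. Whenever $\xi_k<1/(2N)$ we have $\xi_{k+1}=N\xi_k$. Hence $\xi_k\ge1/(2N)$ for infinitely many $k\ge1$. For such $k$, compare $\psi_{I_k}(a(x))$ with the chord of $\psi_{I_k}$ over $J(I_k)$. At one end of the core of $I_k$, the value of $\phi$ is lower than $\phi(x)$ by at least
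$$\tfrac12\xi_kN^{-2k}\ge\frac{2^kQ^{-k}}{4N}\ge\frac{Q^{-k}}{2N}.$$
The last quantity is the length of the core.

Otherwise, $a(x)$ is an endpoint of $J(I_k)$ for all large $k$. By symmetry, suppose it is the left one. Then $I_{k+1}$ is the first cell in the core of $I_k$. If $s_k=0$ for all large $k$, these cells would share a left endpoint, necessarily $t$, contrary to (iii). So $s_k=1$ for arbitrarily large $k$, and for these $k$ we have $\rho_{s,k}(t)=Q^{-k}$.

At the left endpoint of $I_k$, the function $a$ and the terms of $\rho$ of lower level have the same values as at $t$. The remaining terms vanish. Thus $\phi$ is lower there by at least $Q^{-k}$, the length of $I_k$.

*Step 4: extension.* Let $C_1$ be an $\alpha$-Hölder constant for $a$ and $\rho$ on $\Gamma$. Extend $a$ by McShane's formula,
$$a(x)=\min_{z\in\Gamma}\{a(z)+C_1|x-z|^\alpha\},$$
and extend $\rho$ in the same way to a function $\tilde\rho\ge0$. These extensions are $\alpha$-Hölder.

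Write $r(x)=\operatorname{dist}(x,\Gamma)$. At $x\notin\Gamma$, both extensions have local Lipschitz modulus at most $C_1\alpha\,r(x)^{\alpha-1}$. For $|x|<1$, $3\le\theta\le7$ and $|y|\le1$, the modulus of $\tilde\rho-\theta a^2+ya$ is therefore at most $C_2r(x)^{\alpha-1}$, with $C_2$ independent of $x,\theta,y$. Define
$$\rho=\tilde\rho+\alpha^{-1}(C_2+1)\,r^\alpha.$$
Motion from $x$ toward a nearest point of $\Gamma$ now decreases $\phi$ at rate at least $r(x)^{\alpha-1}\ge1$.

Together with Step 3, this gives descent at rate at least $3/5$ from every point of the open unit disc. No proximal subgradient there can have smaller norm. □

*Proof of Theorem 1.2.* Take $a$ and $\rho$ from Proposition 4.1, and put $b=(\rho+a^2)/16$. The resulting Lagrangian is continuous and strongly convex in $v$. Its proximal mapping $P_L(x,u)=\frac12(u-a(x)e_1)$ is $\alpha$-Hölder in $x$, uniformly in $u$.

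We have $L(0,0)=0$ and
$$L(x,v)\ge\tfrac1{16}a(x)^2+a(x)v_1\ge-4|v|^2.$$
Hence $(0,0)$ is a proximal subgradient of $L$ at the origin. Direct calculation gives
$$R_L(x,u)=\tfrac1{16}(\rho-3a^2+8u_1a)(x)+\tfrac14|u|^2,$$
$$-H(x,p)=\tfrac1{16}(\rho-7a^2+16p_1a)(x)-\tfrac12|p|^2.$$
By Proposition 4.1, every proximal subgradient of either function near the origin has an $x$-component of norm at least $3/80$. The bound passes to limiting subgradients, so neither $\partial R_L(0,0)$ nor $\partial(-H)(0,0)$ contains zero. □

By Theorem 1.1, the function $R_L$ in this example cannot be Lipschitz continuous around the origin. We leave open whether strict convexity in $v$ can replace strong convexity in (1.7) when $L$ and $H$ are both locally Lipschitz continuous.
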